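\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof of the Basis-Response Error Bound\\ for Irregular Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasting models often summarize an irregular time series by weighted averages against temporal basis functions. When the timestamps are not uniformly distributed, these averages can miss their continuous-time targets. Li and Chen bounded the error by a finite-sample term plus a sampling-bias term. Their proof concentrates the numerator and the denominator separately and then perturbs a ratio twice. We give a shorter proof that only examines the sign of one sum. The summands have negative mean, so Markov's inequality and $e^u\le 1+u+u^2$ for $|u|\le1$ are enough. The proof compares no ratios and quotes no concentration theorem. It gives the full result, with a smaller finite-sample term and a weaker condition on the sample size.
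\end{abstract}

\section{Introduction}

Clinical records and sensor streams are measured at uneven times. Several models turn such data into a vector of fixed length by averaging the observations against $K$ nonnegative basis functions \citep{shukla,zhou,liu}. \citet{lichen} asked how far these averages can be from the corresponding averages of the underlying signal. Their main theorem bounds the distance, for $L$ observations, by a term of order $L^{-1/2}$ plus a multiple of the $L^1$ distance between the timestamp density and the uniform density.

Their proof treats the estimator as a quotient of two quantities to be estimated, which has two costs.
\textbf{1) Two ratio comparisons:} the estimator is compared with its large-sample limit, and that limit is compared with the target.
\textbf{2) Separate control of numerator and denominator:} each needs Hoeffding's inequality and a bias estimate, and the random denominator must be kept away from zero.

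Both costs can be avoided by asking a different question. \textbf{A weighted average lies below $\theta$ exactly when the weighted sum of the residuals $x_i-\theta$ is negative.} We take $\theta$ to be the target plus the claimed error. The weighted residual then has a negative integral, with enough margin to absorb the change of density, and one exponential moment shows that the sum is negative with high probability. This use of a threshold is classical (Section~\ref{sec:threshold}). Our contribution is to observe that it handles the bias, the fluctuation and the denominator in this theorem together. We obtain:

\begin{itemize}
\item \textbf{A short, self-contained proof} of the theorem of \citet{lichen} at full strength. Section~\ref{sec:proof} contains all of it.
\item \textbf{A weaker sample-size condition}, linear instead of quadratic in the ratio of basis height to basis mass.
\item \textbf{Two by-products}, which the main proof does not use: the best absolute constants (Appendix~\ref{app:sharp}) and the bound for the density-corrected estimator (Appendix~\ref{app:debias}).
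\end{itemize}

\section{Related Work}

\subsection{Error Bounds for Ratio Estimators}

The only earlier proof of this particular theorem that we know is in Appendix~A of \citet{lichen}. Similar ratios are common in sequential Monte Carlo, where Hoeffding's inequality has been adapted to them \citep{douc,dau}. The standard device, used for example in Proposition~11 of \citet{dau}, is the identity
\begin{equation}\label{eq:ratio}
\frac{Y}{Z}-\frac{B}{A}=\frac{1}{A}\Big((Y-B)-\frac{Y}{Z}(Z-A)\Big),
\end{equation}
together with an a priori bound on $Y/Z$. It would already shorten the proof of Li and Chen to one ratio comparison. It still leaves two empirical means to concentrate on both sides, two bias integrals to estimate, and the event $Z=0$ to exclude. We compare with this route as well in Section~\ref{sec:compare}.

\subsection{Threshold Arguments for Estimating Equations}\label{sec:threshold}

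Studying a ratio $Y/Z$ through the linear expression $Y-\theta Z$ is the method of \citet{fieller}. Locating the root of a monotone estimating equation from its sign at fixed points is standard in M-estimation \citep{huber}. The closest models for our argument are \citet[Section~2]{catoni} and \citet[Theorem~1]{ferger}, who combine this idea with the exponential Markov inequality \citep{chernoff}. They center their thresholds at a parameter of the sampling distribution. We center ours at the target defined by the uniform density, so the sampling bias becomes one term in the mean of a summand. We borrow their method but use none of their results.

\section{Preliminaries and Motivation}

This section fixes the notation of \citet{lichen} and states the result.

\subsection{Problem Definition}

Let $x$ be a signal and $\phi_1,\dots,\phi_K$ basis functions on $\mathcal T=[0,1]$, all fixed and measurable. The timestamps $t_1,\dots,t_L$ are drawn independently from a density $p$ on $\mathcal T$, and we observe $x_i=x(t_i)$. All integrals are over $\mathcal T$ with respect to $dt$.

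\subsection{Basis-Function Responses}

The ideal response coefficient and its discrete estimate are
\begin{equation}
c_k=\frac{\int x\phi_k}{\int\phi_k},
\qquad
\hat c_k=\frac{\sum_{i=1}^L x_i\phi_k(t_i)}{\sum_{i=1}^L\phi_k(t_i)}.
\end{equation}
The estimate is defined when its denominator is nonzero.

\subsection{Error Bound for Discrete Response Estimation}

We work under the same assumption as Li and Chen.

\begin{assumption}\label{ass}
There are constants $m,a>0$ such that $|x|\le1$ and, for every $k\in[K]$,
\[
0\le\phi_k\le m,\qquad \int\phi_k\ge a,\qquad \int\phi_k\,p\ge a.
\]
\end{assumption}

In particular, $a\le m$ and $|c_k|\le1$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds, $\delta\in(0,1)$ and $L\ge\frac ma\log\frac{2K}{\delta}$. With probability at least $1-\delta$, every $\hat c_k$ is defined and
\[
\max_{k\in[K]}|\hat c_k-c_k|
\le\frac{4m}{a}\sqrt{\frac{\log(2K/\delta)}{L}}+\frac{2m}{a}\|p-1\|_{L^1}.
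\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The theorem of \citet[Section~3.3]{lichen} is the same inequality with the larger quantity $2\log(4K/\delta)$ in place of $\log(2K/\delta)$. It is stated for sufficiently large $L$, which in their proof means $L\ge\frac{8m^2}{a^2}\log\frac{4K}{\delta}$. Since $a\le m$, that condition implies ours. \textbf{Theorem~\ref{thm} therefore contains their theorem, including its explicit range of $L$.}

\section{Proof by the Sign of One Sum}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put
\[
\eta=\sqrt{\frac{\log(2K/\delta)}{L}},\qquad
\Delta=\|p-1\|_{L^1},\qquad
r=\frac{2m}{a}(2\eta+\Delta).
\]
Thus $r$ is the claimed bound, and $\eta^2\le a/m\le1$. Fix $k$ and let
\[
\theta=c_k+r,\qquad
g=\frac{(x-\theta)\phi_k}{2m},\qquad
S=\sum_{i=1}^L g(t_i).
\]
If $S<0$, then some $\phi_k(t_i)$ is positive, so $\hat c_k$ is defined, and $\hat c_k<\theta$. We claim that
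\begin{equation}\label{eq:claim}
\P(S\ge0)\le(1-\eta^2)^L.
\end{equation}

If $\theta>1$, then $S\ge0$ forces every $\phi_k(t_i)$ to vanish. In this case \eqref{eq:claim} follows from $\P(\phi_k(t_1)>0)\ge\E\phi_k(t_1)/m\ge a/m\ge\eta^2$.

Otherwise $|\theta|\le1$, so $|g|\le1$. Since $\int(x-c_k)\phi_k=0$,
\begin{equation}\label{eq:mean}
\E g(t_1)=\int g+\int g\,(p-1)\le-\frac{ra}{2m}+\Delta=-2\eta.
\end{equation}
Markov's inequality, independence, and $e^u\le1+u+u^2$ for $|u|\le1$ now give
\begin{equation}\label{eq:markov}
\P(S\ge0)\le\E e^{\eta S}=\big(\E e^{\eta g(t_1)}\big)^L\le(1-2\eta^2+\eta^2)^L,
\end{equation}
which is \eqref{eq:claim}.

Hence $\hat c_k$ is defined and less than $c_k+r$, except with probability at most $e^{-L\eta^2}=\delta/(2K)$. Replacing $x$ by $-x$ gives the same for $\hat c_k>c_k-r$. A union bound over these $2K$ events finishes the proof.
\end{proof}

\section{Comparison with Earlier Arguments}\label{sec:compare}

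Table~\ref{tab} lists the steps in the original proof, in its shortening by \eqref{eq:ratio}, and in Section~\ref{sec:proof}.

\begin{table}[h]
\centering
\caption{Steps used for each basis function. Our two tail events are exchanged by $x\mapsto-x$, so only one is analyzed.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Step} & \textbf{Li and Chen} & \textbf{Via identity \eqref{eq:ratio}} & \textbf{Section~\ref{sec:proof}}\\
\midrule
Ratio comparisons & 2 & 1 & 0\\
Bias estimates & 2 & 2 & 1\\
One-sided tail events & 4 & 4 & 2\\
Random denominator & lower bound & extra event $Z=0$ & covered by $S<0$\\
Concentration theorem quoted & Hoeffding & Hoeffding & none\\
\bottomrule
\end{tabular}
\end{table}

The savings have three sources.
\textbf{(1)} The function $g$ is built around $c_k$ itself, so the large-sample limit of $\hat c_k$ never appears. The whole bias analysis is the inequality $\int g\,(p-1)\le\Delta$.
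\textbf{(2)} Only the sign of $S$ matters, so the size of the random denominator is irrelevant. This also removes a factor $m/a$ from the condition on $L$.
\textbf{(3)} The summands are left uncentered, and their negative mean outweighs the quadratic term in \eqref{eq:markov}. Hoeffding's lemma is thus replaced by $e^u\le1+u+u^2$, which holds on $[-1,1]$ because $\sum_{j\ge2}1/j!<1$.

\section{Conclusion}

The error bound of Li and Chen follows from one estimate of a mean, \eqref{eq:mean}, and one use of Markov's inequality, \eqref{eq:markov}. As in the original theorem, the basis functions are fixed in advance. Bases learned from the same observations would need a further argument.

\appendix

\section{Best Absolute Constants}\label{app:sharp}

If we allow Hoeffding's inequality, the same argument divides the two constants of Li and Chen by $4$ and $2$. We use the following form \citep[Theorem~2]{hoeffding}: if $S$ is a sum of $L$ independent variables, each with values in an interval of length $1$, then $\P(S-\E S\ge Ls)\le e^{-2Ls^2}$ for $s>0$.

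\begin{proposition}
Theorem~\ref{thm} holds with the bound
\[
\frac ma\sqrt{\frac{2\log(2K/\delta)}{L}}+\frac ma\|p-1\|_{L^1}.
\]
Neither term can be multiplied by an absolute constant smaller than $1$, even for large $L$.
\end{proposition}

\begin{proof}
Repeat Section~\ref{sec:proof} with $r=\frac ma(\sqrt2\,\eta+\Delta)$. The case $\theta>1$ is unchanged. If $|\theta|\le1$, the interval $[-\frac{1+\theta}2,\frac{1-\theta}2]$ contains both $0$ and $(x-\theta)/2$, so it contains $g$. Thus $|g+\theta/2|\le1/2$. Since $\int(p-1)=0$,
\[
\E g(t_1)=\int g+\int\Big(g+\frac\theta2\Big)(p-1)\le-\frac{ra}{2m}+\frac\Delta2=-\frac{\eta}{\sqrt2}.
\]
Hoeffding's inequality gives $\P(S\ge0)\le e^{-L\eta^2}$, and the union bound is as before.

For optimality, take $K=m=a=1$, $\phi_1\equiv1$ and $x(t)=\tanh(n(2t-1))$. Then $c_1=0$, and both $\int|x|$ and $\sigma^2=\int x^2$ tend to $1$ as $n\to\infty$.

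If $p=1+\frac12\operatorname{sgn}x$, then $\Delta=\frac12$ and $\hat c_1\to\Delta\int|x|$ almost surely as $L\to\infty$. Any valid multiplier of the second term is therefore at least $\int|x|$ for every $n$, hence at least $1$.

If $p\equiv1$, then $\Delta=0$ and $\sqrt L\,\hat c_1$ converges in law to $N(0,\sigma^2)$. Any valid multiplier of the first term is therefore at least $\sigma z_{\delta/2}/\sqrt{2\log(2/\delta)}$, where $z_{\delta/2}$ is the upper $\delta/2$ quantile of $N(0,1)$. This quantity tends to $1$ as $n\to\infty$ and $\delta\to0$.
\end{proof}

\section{Density-Corrected Estimation}\label{app:debias}

\citet[Appendix~B]{lichen} also bound the error of
\[
\tilde c_k=\frac{\sum_{i=1}^L x_i\phi_k(t_i)/p(t_i)}{\sum_{i=1}^L\phi_k(t_i)/p(t_i)}
\]
when the true density $p$ is used and is bounded below. Their bound follows from the next statement.

\begin{proposition}
Suppose that Assumption~\ref{ass} holds, $p\ge\rho>0$, $\delta\in(0,1)$ and $L\ge\frac{m}{a\rho}\log\frac{2K}\delta$. With probability at least $1-\delta$, every $\tilde c_k$ is defined and
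\[
\max_{k\in[K]}|\tilde c_k-c_k|\le\frac{4m}{a\rho}\sqrt{\frac{\log(2K/\delta)}{L}}.
\]
\end{proposition}

\begin{proof}
Repeat Section~\ref{sec:proof} with $r=4m\eta/(a\rho)$ and $g=\rho(x-\theta)\phi_k/(2mp)$. Now $S<0$ implies that $\tilde c_k$ is defined and less than $\theta$. Since $\rho\le1$, we have $\eta^2\le a\rho/m\le1$. If $\theta>1$, then \eqref{eq:claim} follows as before from $\E\phi_k(t_1)/m\ge a/m\ge\eta^2$. Otherwise $|g|\le1$ and
\[
\E g(t_1)=\frac{\rho}{2m}\int(x-\theta)\phi_k\le-\frac{\rho ra}{2m}=-2\eta,
\]
so \eqref{eq:markov} applies. Symmetry and the union bound conclude the argument.
\end{proof}

\end{document}
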